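\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xs}{X^\star}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PU}{\mathcal P_{\mathcal U}}
\newcommand{\PV}{\mathcal P_{\mathcal V}}
\newcommand{\sU}{\mathsf U}
\newcommand{\sV}{\mathsf V}

\title[IHT stalls near the solution]{IHT stalls near the solution: A sharp local threshold for support expansion in low-rank recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The accelerated iterative hard thresholding (IHT) method analyzed by Khanna and Kyrillidis restricts the gradient to the span of the current atoms and $k$ new ones. For sparse vectors this loses nothing. We determine its cost for rank-$k$ matrices, on noiseless least squares with $k$ known. With $\ell\ge k$ new atoms per iteration and restricted condition number $\kappa$, the worst-case threshold for local convergence is $\ell=k(\kappa-1)^2/(2\kappa)$. For the published choice $\ell=k$, this is $\kappa=2+\sqrt3$. With fewer atoms, a curve of spurious fixed points can end at the solution, so that no momentum rule and no bounded step size rule is locally convergent. The same construction defeats the standard initialization at zero, and it also defeats ADMiRA. With more atoms, the method converges locally at a linear rate, for every constant momentum in $[0,1)$ and a sufficiently small step. The obstruction occurs for Gaussian measurements too. For fixed $k,\ell$ and growing dimension, spurious fixed points accumulate at the solution with high probability, at every oversampling ratio in $(1,3+2\sqrt2)$.
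\end{abstract}

\maketitle

\section{Introduction}

Greedy and hard thresholding algorithms are usually designed for sparse vectors. They are then carried over to other models by replacing coordinates with atoms. A step that many of them share is \emph{support expansion}: pick the few atoms best correlated with the gradient, add them to the active set, and update the estimate in the span of that set.

We study this step for the problem
\begin{equation}\label{eq:problem}
\underset{X\in\R^{n\times n}}{\text{minimize}}\quad f(X):=\tfrac12\|b-\Phi X\|^2\quad\text{subject to}\quad \operatorname{rank}(X)\le k .
\end{equation}
Two algorithms for \eqref{eq:problem} that rely on it are ADMiRA \cite{LB} and the accelerated IHT method of Khanna and Kyrillidis \cite{KK}. The latter is stated for general atomic sets, with low rank as a main example, while its proof is written for sparse vectors. Both analyses need a restricted condition number $\kappa$ close to one.

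Such a restriction is expected of a global guarantee, but one would expect it to disappear near the solution. It does disappear for sparse vectors. It also disappears for matrices when the whole gradient is used. We show that it does not disappear for matrices under support expansion, and we find how far it can be relaxed. Allow $\ell\ge k$ new atoms per iteration, and put
\begin{equation}\label{eq:kstar}
\kappa_\star:=1+\tfrac{\ell}{k}+\sqrt{\tfrac{\ell^2}{k^2}+\tfrac{2\ell}{k}},
\qquad\text{so that}\qquad
\kappa<\kappa_\star\iff \ell>\frac{(\kappa-1)^2}{2\kappa}\,k .
\end{equation}
For noiseless data and known rank, our results are as follows.
\begin{itemize}
\item If $\kappa>\kappa_\star$, spurious fixed points can accumulate at the solution. The run from zero can converge to one of them, for every momentum sequence in $[-1,1]$ (Theorem~\ref{thm:lower}). This applies to \cite{KK} for $\kappa>2+\sqrt3$. The same construction defeats ADMiRA for $\kappa>3+2\sqrt2$.
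\item If $\kappa<\kappa_\star$, accelerated IHT with a small enough step converges linearly near the solution, with a dimension-free radius and rate (Theorem~\ref{thm:upper}). So \eqref{eq:kstar} is sharp for every $k$ and $\ell$. About $\kappa k/2$ new atoms are needed when $\kappa$ is large.
\item For Gaussian $\Phi$, fixed $k,\ell$ and large $n$, spurious fixed points accumulate at the solution with high probability, whenever the number of measurements is between $1$ and $3+2\sqrt2\approx5.83$ times the number of degrees of freedom (Theorem~\ref{thm:gauss}).
\end{itemize}

The failure is caused by support expansion alone. For $\ell=k$ and $2+\sqrt3<\kappa<2+\sqrt5$, plain IHT with the whole gradient solves our hard instances from every starting point.

\section{Problem statement}

\subsection{Low-rank structure}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $\sigma_j(Y)$ for the $j$-th largest singular value. The \emph{atoms} of $Y=\sum_j\sigma_ju_jv_j^\top$ are the matrices $u_jv_j^\top$ of a singular value decomposition (SVD) that have $\sigma_j>0$. The operator $\Pi_k$ keeps the $k$ leading terms. Our results hold however ties in an SVD are resolved.

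Let $X$ have rank $k$, and let $P,Q$ be the projectors on its column and row spaces. Every matrix $Y$ splits into orthogonal \emph{tangent} and \emph{normal} parts at $X$:
\[
Y_T=PY+YQ-PYQ,\qquad Y_N=(I-P)Y(I-Q).
\]
The tangent space $T$ has dimension $d=k(2n-k)$. Its elements have rank at most $2k$, so $\|Y_T\|\le\sqrt{2k}\,\|Y\|_\op$.

\subsection{Loss function}
Throughout, $b=\Phi\Xs$ with $\operatorname{rank}(\Xs)=k$.

\begin{definition}
The linear map $\Phi$ has the restricted isometry property (RIP) of order $r$, with constants $0<\alpha\le\beta$, if $\alpha\|Y\|^2\le\|\Phi Y\|^2\le\beta\|Y\|^2$ whenever $\operatorname{rank}(Y)\le r$.
\end{definition}

We use the abbreviations
\[
\kappa=\frac\beta\alpha,\qquad t=\frac{\kappa-1}{2\sqrt\kappa},\qquad \omega=\sqrt{\frac{\ell}{2k}} .
\]
With these, $\kappa<\kappa_\star$ is equivalent to $t<\omega$.

\subsection{Convergence criterion}
A method is \emph{locally convergent} on an instance if it converges to $\Xs$ from every rank-$k$ starting point in some neighborhood of $\Xs$.

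\section{Accelerated IHT with support expansion}

\noindent\textbf{Algorithm 1.} Choose $\ell\ge k$ and $X_{-1}=X_0$ of rank at most $k$. For $i=0,1,\dots$:
\begin{enumerate}
\item Set $U_i=X_i+\tau_i(X_i-X_{i-1})$ and $G=\nabla f(U_i)$.
\item Let $\mathcal U$ be the span of the atoms of $U_i$, and set $G'=G-\PU G$.
\item Let $\mathcal V$ be the span of the atoms of $\Pi_\ell(G')$, and set $Z=\mathcal P_{\mathcal U+\mathcal V}\,G$.
\item Set $X_{i+1}=\Pi_k(U_i-\mu_iZ)$.
\item Optionally, debias: replace $X_{i+1}$ by the minimizer of $f$ over the span of its atoms.
\end{enumerate}
Here $\mathcal P$ denotes orthogonal projection. For $\ell=k$ and $X_0=0$ this is Algorithm~1 of \cite{KK}, with the restricted gradient defined as in that paper's footnote on the low-rank model. The theory there uses $\mu_i=2/(\alpha+\beta)$, and the experiments use $\tau_i=1/4$.

We also consider a \emph{least-squares variant}. It minimizes $f$ over the span of the atoms of $X_i$ and of $\Pi_\ell(\nabla f(X_i))$, and applies $\Pi_k$ to the minimizer. For $\ell=2k$ this is ADMiRA.

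For sparse vectors, using $Z$ in place of $G$ does not change the iterates, up to ties. The $k$ largest entries of $U_i-\mu_iG$ are always among the selected coordinates. For matrices, the singular subspaces must keep rotating until the limit is reached, and the atoms of $U_i$ cannot rotate them. The rotation has to come from the new atoms, which are chosen in competition with the normal part of the gradient.

\section{Theoretical study}

We first describe the points at which the normal part wins this competition. We then determine when such points can approach $\Xs$. The longer proofs are in the Appendix.

\begin{definition}
A rank-$k$ matrix $X\ne\Xs$, with gradient $G=\nabla f(X)$, is a \emph{stall point} if $PGQ=0$, $\sigma_\ell(G)>\sigma_{\ell+1}(G)$, and $\Pi_\ell(G)$ is normal at $X$.
\end{definition}

\begin{lemma}[Stall points are fixed]\label{lem:fixed}
Let $X_0$ be a stall point, and suppose $\mu_i\|\nabla f(X_0)\|_\op<\sigma_k(X_0)$ for all $i$. Then Algorithm~1 stays at $X_0$ for every momentum sequence. This remains true with debiasing if $\Phi$ is injective on the tangent space at $X_0$.
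\end{lemma}

\begin{proof}
If $U_i=X_0$, then $G'=G$ and $Z=\Pi_\ell(G)$. This matrix is normal and $\|\mu_iZ\|_\op<\sigma_k(X_0)$, so $\Pi_k$ removes it. Since $PGQ=0$, the point $X_0$ already minimizes $f$ over the span of its atoms.
\end{proof}

The gradient tends to zero at $\Xs$. Hence, if stall points accumulate at $\Xs$, no rule with bounded step sizes is locally convergent, whether adaptive or not.

\begin{theorem}[Failure above the threshold]\label{thm:lower}
Let $\ell\ge k\ge1$ and $\beta/\alpha>\kappa_\star$. Fix $0<\mu<1/\alpha$ and $\zeta>0$. There is an instance of size $n=2k+\ell$, having the RIP of every order with constants $\alpha,\beta$, on which the following hold.
\begin{itemize}
\item[(i)] A continuous curve of stall points starts at a matrix $\widehat X$ with $0<\|\widehat X-\Xs\|\le\zeta\,\sigma_k(\Xs)$, and tends to $\Xs$.
\item[(ii)] Algorithm~1 with $X_0=0$ and $\mu_i=\mu$ converges to $\widehat X$, for every sequence $|\tau_i|\le1$, with or without debiasing.
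\item[(iii)] The least-squares variant started at zero stays bounded away from $\Xs$.
\end{itemize}
\end{theorem}

\noindent\textit{Idea of the proof.} A tangent error can spread its energy evenly over $2k$ singular values. The RIP allows the gradient to have a normal part $t$ times as large as its tangent part. We spread that part over $\ell$ singular values. They hide the tangent ones exactly when $t/\sqrt\ell>1/\sqrt{2k}$. See Appendix~\ref{app:lower}.

\begin{corollary}
Let $\ell=k$ and $2+\sqrt3<\kappa<2+\sqrt5$. On the instances of Theorem~\ref{thm:lower}, the iteration $X_{i+1}=\Pi_k\big(X_i-\frac{2}{\alpha+\beta}\nabla f(X_i)\big)$ converges linearly to $\Xs$ from every starting point.
\end{corollary}

\begin{proof}
Let $\varphi=(1+\sqrt5)/2$. Hard thresholding of vectors satisfies $\|\Pi_ky-x\|\le\varphi\|y-x\|$ for $k$-sparse $x$ \cite{SL}. For a fixed matrix $Y$, minimize $\varphi^2\|Y-X\|^2-\|\Pi_kY-X\|^2$ over $\operatorname{rank}(X)\le k$. This is a best rank-$k$ approximation problem for a multiple of $\varphi^2Y-\Pi_kY$. Some minimizer is therefore diagonal in the singular bases of $Y$, and the inequality extends to matrices. Each iteration thus multiplies the error by at most $\varphi\frac{\kappa-1}{\kappa+1}<1$.
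\end{proof}

For the converse, excluding fixed points is not enough. The old and new atoms are not orthogonal, and to first order $\Pi_k$ keeps only the tangent part of $Z$. It is not evident that what remains is a descent direction. The next lemma shows that it never points uphill, for any gradient.

\begin{lemma}[Restricted gradient]\label{lem:key}
Let $U$ have rank at least $k$, and take tangent parts at $\Pi_k(U)$. Let $G$ be any matrix, and compute $Z$ from $U$ and $G$ by Steps 2 and 3, using the same SVD of $U$. There is a number $w\ge\|Z_T\|$ such that
\[
\ip{G}{Z_T}\ge\tfrac14w^2\qquad\text{and}\qquad \|Z\|\ge\omega\,(\|G_T\|-w).
\]
\end{lemma}

So either the step makes progress, or $Z$ is almost normal and has norm at least about $\omega\|G_T\|$. The RIP excludes the second case when $t<\omega$.

\begin{theorem}[Local convergence below the threshold]\label{thm:upper}
Let $\ell\ge k$, and let $\Phi$ have the RIP of order $3k+\ell$ with $\kappa<\kappa_\star$. Put $\gamma=1-t/\omega>0$. Run Algorithm~1 without debiasing, with constant parameters
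\[
0\le\tau<1,\qquad 0<\mu\beta<\frac{(1-\tau)^2}{2(1-\tau+2\tau^2)} .
\]
There are $c,C>0$ depending only on $(\mu\beta,\tau)$, and $r_0>0$ depending only on $(\mu\beta,\tau,\kappa,\gamma)$, such that $\|X_0-\Xs\|\le r_0\,\sigma_k(\Xs)$ implies
\[
\|X_i-\Xs\|^2\le C\kappa\Big(1-\frac{c\gamma^2}{\kappa}\Big)^i\|X_0-\Xs\|^2\qquad\text{for all } i.
\]
\end{theorem}

For example, $\tau=1/4$ and $\mu=1/(4\beta)$ are admissible. Both statements are proved in Appendix~\ref{app:upper}.

The instance in Theorem~\ref{thm:lower} is built by hand. Our last theorem shows that random measurements create stall points on their own.

\begin{theorem}[Gaussian measurements]\label{thm:gauss}
Fix $\ell\ge k\ge1$ and $1<\rho<3+2\sqrt2$. For each $n$, let $\Xs$ be a deterministic rank-$k$ matrix. Let $\Phi:\R^{n\times n}\to\R^m$ have independent standard normal entries, with $m/d\to\rho$. With probability tending to one as $n\to\infty$, the matrix $\Xs$ is a limit of stall points.
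\end{theorem}

\noindent\textit{Idea of the proof.} We take an error near the tangent direction that $\Phi$ shrinks most. For $\rho<3+2\sqrt2$, the tangent part of the gradient is then too weak to create a singular value outside the random bulk. A small change of the error lifts $\ell$ normal singular values above the bulk. A fixed point argument makes the stall conditions hold exactly. See Appendix~\ref{app:gauss}.

In comparison, plain IHT with the whole gradient and a small step is almost surely locally convergent as soon as $m\ge d$, because $\Phi$ is then injective on the tangent space. Some upper limit on $\rho$ is necessary in Theorem~\ref{thm:gauss}. Gaussian maps satisfy the hypothesis of Theorem~\ref{thm:upper} with high probability once $m$ is a large multiple of $(k+\ell)n$ \cite{CP}.

\section{Related work}

\emph{Methods that work in the span of atoms.} Lee and Bresler \cite{LB} introduced ADMiRA as the matrix form of CoSaMP \cite{NT}. They proved global convergence when the isometry constant of order $4k$ is at most $0.04$. The convergence argument of \cite{KK} needs $\kappa<1.48$. These are sufficient conditions. We know of no earlier result showing that a bound on $\kappa$ is necessary for \emph{local} convergence of such methods, and of no sharp bound.

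\emph{Methods that keep the tangent space.} Singular value projection \cite{JMD} uses the whole gradient; see \cite{VR} for the local analysis of projected gradient methods. Matrix ALPS \cite{KC}, from which the algorithm of \cite{KK} descends, defines its exact restriction as a projection on a tangent space. Riemannian methods \cite{WCCL} do the same. Our lower bounds do not apply to these algorithms. They show that the two ways of restricting a gradient, which agree for vectors, are not interchangeable for matrices.

\emph{Other obstructions.} Rank-constrained least squares can have spurious local minima once $\kappa>3$ \cite{ZSL,TZ}. For a given $\kappa$, those points keep a positive distance from $\Xs$. Ours approach $\Xs$ and are not stationary on the rank-$k$ manifold. Greedy and thresholding methods can handle large $\kappa$ by letting the rank of the output grow with $\kappa$ \cite{SGS,AS,LiuB}. Here the output rank stays $k$, and what must grow is the number of atoms examined per iteration.

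\emph{Tools.} The energy function in Appendix~\ref{app:upper} follows Alvarez and Attouch \cite{AA}. Inequality \eqref{eq:wielandt} is a form of the Kantorovich--Wielandt inequality. Lemma~\ref{lem:svd} is known \cite{VCR}, and we include a short proof. The norm bound in Appendix~\ref{app:gauss} is a subcritical spike computation in the style of \cite{BGN}.

\section{Examples in rank one}

We add two observations for $k=\ell=1$ and $\tau=0$, without debiasing.

\subsection{The failure survives perturbations}
The instance of Theorem~\ref{thm:lower} has exact block structure, but the failure does not depend on it.

\begin{proposition}\label{prop:open}
Let $\kappa>2+\sqrt3$ and $0<\mu\alpha<\min\{1,\,2-4\kappa/(\kappa-1)^2\}$. There is a nonempty open set of pairs $(\Phi,\Xs)$, with $\Xs$ a $3\times3$ rank-one matrix and $\Phi$ having RIP constants $\alpha,\beta$, on which Algorithm~1 with step $\mu$ converges from zero to a stall point.
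\end{proposition}

The proof is in Appendix~\ref{app:open}. The step $\mu=2/(\alpha+\beta)$ satisfies the hypothesis when $\kappa>2+\sqrt5$.

\subsection{The contraction factor near $\kappa=1$}
For noiseless data and $\tau=0$, Lemma~1 of \cite{KK} bounds the ratio of successive errors by $2(\kappa-1)/(\kappa+1)$. This bound does not carry over to matrices. For small $\epsilon>0$, put $\eta=\epsilon\sqrt{2+\epsilon^2}$ and
\[
B_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
B_2=\frac1{\sqrt{2+\epsilon^2}}\begin{pmatrix}0&1\\1&\epsilon\end{pmatrix},\qquad \Xs=B_1+\eta B_2 .
\]
Decompose $Y=y_1B_1+y_2B_2+Y^\perp$ orthogonally, and let $\|\Phi Y\|^2=y_1^2+(y_2-\eta y_1)^2+\|Y^\perp\|^2$. Then $\kappa=1+O(\eta)$ and $\mu=2/(\alpha+\beta)=2/(2+\eta^2)$. From $X_0=0$ we get $X_1=\mu B_1$, where $G'=-\mu\eta B_2$ and $\PU G=O(\eta^2)$.

Up to sign and $O(\epsilon)$, the new atom has all entries equal to $\frac12$. The projection of $B_2$ on $\mathcal U+\mathcal V$ is therefore $\frac{\sqrt2}{3}\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)+O(\epsilon)$. By Lemma~\ref{lem:svd} below, $X_2=B_1+\frac23\eta B_2+O(\eta^2)$. Thus $\|X_2-\Xs\|/\|X_1-\Xs\|\to\frac13$ while $\kappa\to1$.

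\section{Overview and future directions}

For low-rank matrices, support expansion limits the condition number that accelerated IHT can tolerate, even from an arbitrarily good start. The limit is \eqref{eq:kstar}, and momentum does not move it. It can be avoided by selecting more than $k(\kappa-1)^2/(2\kappa)$ atoms, or by keeping the whole tangent space.

Several questions remain. We do not treat the boundary case $\kappa=\kappa_\star$. Theorem~\ref{thm:upper} is local and uses steps below $1/(2\beta)$. The thresholds for global convergence, for the step $2/(\alpha+\beta)$, and for ADMiRA may therefore be smaller than $\kappa_\star$. Theorem~\ref{thm:gauss} does not show that a Gaussian run from zero reaches a stall point, and we do not claim that its constant is optimal.

\begin{thebibliography}{99}
\bibitem{LB} K. Lee and Y. Bresler. ADMiRA: Atomic decomposition for minimum rank approximation. \emph{IEEE Trans. Inform. Theory}, 56, 2010.
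\bibitem{KK} R. Khanna and A. Kyrillidis. IHT dies hard: Provable accelerated iterative hard thresholding. arXiv:1712.09379, revised version.
\bibitem{SL} J. Shen and P. Li. A tight bound of hard thresholding. \emph{J. Mach. Learn. Res.}, 18, 2018.
\bibitem{CP} E. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{NT} D. Needell and J. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. \emph{Appl. Comput. Harmon. Anal.}, 26, 2009.
\bibitem{JMD} P. Jain, R. Meka, and I. Dhillon. Guaranteed rank minimization via singular value projection. In \emph{NIPS}, 2010.
\bibitem{VR} T. Vu and R. Raich. On asymptotic linear convergence of projected gradient descent for constrained least squares. arXiv:2112.11760.
\bibitem{KC} A. Kyrillidis and V. Cevher. Matrix recipes for hard thresholding methods. \emph{J. Math. Imaging Vision}, 48, 2014.
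\bibitem{WCCL} K. Wei, J.-F. Cai, T. Chan, and S. Leung. Guarantees of Riemannian optimization for low rank matrix recovery. \emph{SIAM J. Matrix Anal. Appl.}, 37, 2016.
\bibitem{ZSL} R. Y. Zhang, S. Sojoudi, and J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem{TZ} T. Zhang. Critical-point characterization of rank-constrained optimization and global convergence of projected gradient descent. arXiv:2403.02704.
\bibitem{SGS} S. Shalev-Shwartz, A. Gonen, and O. Shamir. Large-scale convex minimization with a low-rank constraint. In \emph{ICML}, 2011.
\bibitem{AS} K. Axiotis and M. Sviridenko. Local search algorithms for rank-constrained convex optimization. In \emph{ICLR}, 2021.
\bibitem{LiuB} H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. arXiv:1804.08841.
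\bibitem{AA} F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. \emph{Set-Valued Anal.}, 9, 2001.
\bibitem{VCR} T. Vu, E. Chunikhina, and R. Raich. Perturbation expansions and error bounds for the truncated singular value decomposition. \emph{Linear Algebra Appl.}, 627, 2021.
\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.}, 111, 2012.
\bibitem{BS} Z. Bai and J. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition, 2010.
\bibitem{We} P.-\AA. Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT}, 12, 1972.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

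\subsection*{The instance}
Since $t>\omega$, we can choose $\alpha<\alpha'<\beta'<\beta$ with $t':=\frac{\beta'-\alpha'}{2\sqrt{\alpha'\beta'}}>\omega$. Choose also $\alpha<\lambda<\min\{\beta,1/\mu\}$. Put $h=\frac{2\alpha'\beta'}{\alpha'+\beta'}$ and
\[
\mathcal Q(x,y)=hx^2+2t'hxy+(\alpha'+\beta'-h)y^2 .
\]
This form has trace $\alpha'+\beta'$ and determinant $\alpha'\beta'$, so its eigenvalues are $\alpha'$ and $\beta'$.

Let $\epsilon>0$ be small in terms of all these parameters, and put $\eta=\epsilon\sqrt{2+\epsilon^2}$. With blocks of sizes $k,k,\ell$, define the orthonormal matrices
\[
B_1=\frac1{\sqrt k}\begin{pmatrix}I&0&0\\0&0&0\\0&0&0\end{pmatrix},\quad
B_2=\frac1{\sqrt{k(2+\epsilon^2)}}\begin{pmatrix}0&I&0\\I&\epsilon I&0\\0&0&0\end{pmatrix},\quad
B_3=\frac1{\sqrt\ell}\begin{pmatrix}0&0&0\\0&0&0\\0&0&I\end{pmatrix}.
\]
The matrix $\Xs=B_1+\eta B_2$ has rank $k$, and $\sigma_k(\Xs)=(1+\epsilon^2)/\sqrt k$. For the orthogonal decomposition $Y=y_1B_1+y_2B_2+y_3B_3+Y^\perp$, choose $\Phi$ so that
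\[
\|\Phi Y\|^2=\lambda y_1^2+\mathcal Q(y_2-\eta y_1,y_3)+\lambda\|Y^\perp\|^2 .
\]
The eigenvalues of this form tend to $\lambda,\alpha',\beta'$ as $\epsilon\to0$, so they lie in $(\alpha,\beta)$. We have
\[
2f(Y)=\lambda(y_1-1)^2+\mathcal Q(y_2-\eta y_1,y_3)+\lambda\|Y^\perp\|^2 .
\]
With $\hat\lambda=\lambda+\eta^2h$ and $\hat c=\lambda/\hat\lambda$, this gives
\begin{equation}\label{eq:grad}
\nabla f(cB_1)=\hat\lambda(c-\hat c)B_1-\eta hc\,(B_2+t'B_3).
\end{equation}
Set $\widehat X=\hat cB_1$. Then $0<\|\widehat X-\Xs\|=O(\epsilon)$. Finally, $t'>\omega$ says that
\begin{equation}\label{eq:hide}
\|t'B_3\|_\op=t'/\sqrt\ell>1/\sqrt{2k}=\lim_{\epsilon\to0}\|B_2\|_\op .
\end{equation}

\subsection*{Part (i)}
Let $v_\theta=(\cos\theta,\sin\theta)^\top$ and $M_\theta=k^{-1/2}(v_\theta v_\theta^\top\otimes I_k)\oplus0$. Then $\Xs=(1+\epsilon^2)M_{\theta_\star}$ for $\theta_\star=\arctan\epsilon$. Let $X(\theta)$ minimize $f$ on the line $\R M_\theta$. This is a continuous curve with $X(0)=\widehat X$ and $X(\theta_\star)=\Xs$.

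Fix $0\le\theta<\theta_\star$. Put $E=X(\theta)-\Xs\ne0$ and $G=\Phi^*\Phi E$. Comparison with $(1+\epsilon^2)M_\theta$ gives $\|E\|=O(\epsilon)$, so $X(\theta)$ has rank $k$.

The matrices $(S\otimes I_k)\oplus yI_\ell$, with $S$ symmetric of size $2\times2$, form a space that contains $B_1,B_2,B_3$. It is therefore invariant under $\Phi^*\Phi$, and so it contains $G$. Hence the optimality condition $\ip G{M_\theta}=0$ implies $PGQ=0$.

For a symmetric rank-one $2\times2$ matrix, $S_{22}=S_{12}^2/S_{11}$. This function has gradient $O(\epsilon)$ where $S_{11}=1+O(\epsilon)$ and $S_{12}=O(\epsilon)$. Consequently $E=y_1B_1+y_2B_2+O(\epsilon\|E\|)$, and
\[
G=\lambda y_1B_1+hy_2(B_2+t'B_3)+O(\epsilon\|E\|).
\]
Since $M_\theta=B_1+O(\epsilon)$, optimality forces $y_1=O(\epsilon\|E\|)$. Thus $G=hy_2(B_2+t'B_3+O(\epsilon))$ with $y_2\ne0$, uniformly in $\theta$. The matrix $G$ is block diagonal, and by \eqref{eq:hide} its $\ell$ strictly largest singular values come from the third block. That block is normal at $X(\theta)$, so $X(\theta)$ is a stall point.

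\subsection*{Part (ii)}
Suppose $U_i=cB_1$ with $c\ne0$. Then $\mathcal U$ lies in the first diagonal block and contains $B_1$. By \eqref{eq:grad} and \eqref{eq:hide}, $\mathcal V$ lies in the third diagonal block and contains $B_3$. Therefore
\[
Z=\hat\lambda(c-\hat c)B_1-\eta ht'c\,B_3 .
\]
This also holds for $c=0$, where the gradient $-\lambda B_1$ has rank $k\le\ell$.

Let $q=1-\mu\hat\lambda\in(0,1)$. As long as $\Pi_k$ removes the $B_3$ term, we have $X_i=\hat c(1-e_i)B_1$, where
\[
e_{-1}=e_0=1,\qquad e_{i+1}=q(e_i+\tau_i\delta_i),\qquad \delta_i=e_i-e_{i-1}.
\]
With $a=1/q-1$, the recursion reads $\delta_{i+1}+ae_{i+1}=\tau_i\delta_i$. Multiply by $2\delta_{i+1}$ and use $|\tau_i|\le1$ to get
\begin{equation}\label{eq:energy}
(1+a)\delta_{i+1}^2+ae_{i+1}^2\le\delta_i^2+ae_i^2 .
\end{equation}
Since $\delta_1^2+ae_1^2=aq$, we obtain $|e_i|\le\sqrt q$ for all $i\ge1$.

In $U_i-\mu Z$, the coefficient of $B_1$ is therefore at least $\hat c(1-\sqrt q)$. The coefficient of $B_3$ has absolute value at most $4\hat c\mu\eta ht'$. For small $\epsilon$, induction shows that the $B_3$ term is removed at every iteration. By \eqref{eq:energy}, $\sum\delta_i^2<\infty$. The recursion then gives $e_i\to0$, so $X_i\to\widehat X$.

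With debiasing, $X_1=\widehat X$. At later iterations the coefficient of $B_1$ before truncation is at least $\hat c(1-q)$. The $B_3$ term is again removed, and debiasing returns $\widehat X$.

\subsection*{Part (iii)}
Suppose the search space is spanned by a set of atoms of $B_1$ and by atoms that are normal at $B_1$. This holds at the first iteration, even if the SVD of $-\lambda B_1$ is padded to $\ell$ terms.

The minimizer $Y$ satisfies $f(Y)\le f(B_1)=O(\eta^2)$, so $Y=B_1+O(\eta)$. Optimality along the atoms of $B_1$ shows that the first diagonal block of $Y$ is that of $y_1B_1$, and that $\lambda(y_1-1)=O(\eta^2)$. The rest of $Y$ is normal and of size $O(\eta)$, so $\Pi_k(Y)=y_1B_1$.

At this point the $B_1$ term of \eqref{eq:grad} is $O(\eta^2)$. By \eqref{eq:hide}, the next $\ell$ atoms lie in the third block, and the supposition holds again. The constants do not depend on the iteration. All iterates thus lie on $\R B_1$, which is at distance $\eta$ from $\Xs$. \qed

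\section{Proofs of Lemma \ref{lem:key} and Theorem \ref{thm:upper}}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:key}}
Let $G'=\sum_{j=1}^n\sigma_ju_jv_j^\top$ be the SVD used in Step 3. Put $s=\sigma_{\ell+1}$, with $s=0$ if $\ell\ge n$. Write $G'=H+R$, where $H=\Pi_\ell(G')$.

\emph{Step 1: the form of the projection.} Each of $\PU$ and $\PV$ keeps some diagonal entries in a pair of orthonormal bases. So neither increases the operator norm. Since $\PU G'=0$, we may consider the affine map
\[
D\longmapsto\PU(H+\PV D)=\PU(\PV D-R).
\]
If $\|D\|_\op\le s$, then $\PV D-R$ is diagonal in the bases $(u_j),(v_j)$, with entries of absolute value at most $s$. The map therefore preserves the compact convex set $\{D\in\mathcal U:\|D\|_\op\le s\}$, and has a fixed point $D$ there.

Put $A=H+\PV D$, so that $D=\PU A$. The residual $G'-(A-D)=R+D-\PV D$ is annihilated by both $\PU$ and $\PV$. Hence $\mathcal P_{\mathcal U+\mathcal V}G'=A-D$, and
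\begin{equation}\label{eq:Z}
Z=\PU G+(I-\PU)A,\qquad \|G'-A\|_\op\le s .
\end{equation}
Write $A=\sum_jc_ju_jv_j^\top$, with $c_j=0$ for unselected $j$. For all $j$,
\begin{equation}\label{eq:c}
|c_j-\sigma_j|\le s,\qquad 0\le c_j\le2\sigma_j,\qquad c_j>0\ \Rightarrow\ \sigma_j\ge s .
\end{equation}

\emph{Step 2: $\ip{G'}{A_T}\ge\frac14\|A_T\|^2$.} Express $P$ in the basis $(u_j)$ and $Q$ in the basis $(v_j)$. Define the symmetric nonnegative weights $m^\pm_{jl}=\frac12(P_{jl}\pm Q_{jl})^2$. We have $P_{jj}=\sum_lP_{jl}^2$, and likewise for $Q$. So for matrices $x,y$ that are diagonal in these bases,
\begin{align*}
\ip x{y_T}&=\sum_{j,l}\big[x_jy_j(P_{jl}^2+Q_{jl}^2)-x_jy_lP_{jl}Q_{jl}\big]\\
&=\sum_{j,l}\Big[m^+_{jl}\,x_j\big(y_j-\tfrac{y_l}2\big)+m^-_{jl}\,x_j\big(y_j+\tfrac{y_l}2\big)\Big].
\end{align*}
Apply this with $(x,y)=(G',A)$ and with $(x,y)=(A,A)$, and symmetrize in $j,l$. It suffices to show, for both signs, that
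\[
\sigma_j\big(c_j\pm\tfrac{c_l}2\big)+\sigma_l\big(c_l\pm\tfrac{c_j}2\big)\ge\tfrac14(c_j^2\pm c_jc_l+c_l^2).
\]
If both brackets on the left are nonnegative, this follows from $\sigma_j\ge c_j/2$ and $\sigma_l\ge c_l/2$. Otherwise the sign is minus and, by symmetry, we may assume $c_l<c_j/2$. Then \eqref{eq:c} gives $\sigma_l\le c_l+s\le c_l+\sigma_j$. The left side is at least
\[
\sigma_j\,\frac{c_j+c_l}2+c_l^2-\frac{c_jc_l}2\ \ge\ \frac{c_j^2}4-\frac{c_jc_l}4+c_l^2 ,
\]
as required.

\emph{Step 3: conclusion.} Every atom of $U$ is either tangent or normal, so $\PU$ commutes with the tangent projection. By \eqref{eq:Z}, $Z_T=\PU G_T+(I-\PU)A_T$. Put $w^2=\|\PU G_T\|^2+\|A_T\|^2$. Then $w\ge\|Z_T\|$, and
\[
\ip G{Z_T}=\|\PU G_T\|^2+\ip{G'}{A_T}\ge w^2/4 .
\]
Next, $\|G_T\|^2=\|\PU G_T\|^2+\|G'_T\|^2$, and \eqref{eq:Z} gives $\|G'_T\|\le\|A_T\|+\sqrt{2k}\,s$. Hence $\|G_T\|\le w+\sqrt{2k}\,s$. Finally,
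\[
\|Z\|\ge\|\mathcal P_{\mathcal U+\mathcal V}G'\|\ge\|H\|\ge\sqrt\ell\,s\ge\omega(\|G_T\|-w).
\]
This proves the lemma. \qed

\subsection{Two standard facts}

\begin{lemma}\label{lem:svd}
Let $Y$ have rank $k$, put $\sigma=\sigma_k(Y)$, and take tangent parts at $Y$. If $\|\Delta\|\le\sigma/2$, then $\|\Pi_k(Y+\Delta)-Y-\Delta_T\|\le12\|\Delta\|^2/\sigma$.
\end{lemma}

\begin{proof}
Let $Y'=\Pi_k(Y+\Delta)$, with projectors $P',Q'$, and let $K=Y+\Delta-Y'$. Then $\|K\|\le\|\Delta\|$ and $\|Y'-Y\|\le2\|\Delta\|$. The matrix to be bounded is $Y'_N-K_T$.

We have $K=(I-P')K(I-Q')$ and $(I-P')P=(I-P')(Y-Y')Y^\dagger$. Hence $\|PK\|\le2\|\Delta\|^2/\sigma$. The same bound holds for $\|KQ\|$, so $\|K_T\|\le4\|\Delta\|^2/\sigma$. Also $Y'_N=(I-P)(Y'-Y)Y'^\dagger(Y'-Y)(I-Q)$ and $\sigma_k(Y')\ge\sigma/2$. So $\|Y'_N\|\le8\|\Delta\|^2/\sigma$.
\end{proof}

Second, let $E\ne0$ and $N$ be orthogonal matrices in the trace inner product, and suppose the RIP bounds hold on their span. Then
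\begin{equation}\label{eq:wielandt}
|\ip{\Phi E}{\Phi N}|\le t\,\frac{\|\Phi E\|^2}{\|E\|}\,\|N\| .
\end{equation}
To see this, normalize $E$ and $N$, and let $M$ be the Gram matrix of $\Phi E,\Phi N$. The first diagonal entry of $(M-\alpha I)(\beta I-M)\succeq0$ gives $M_{12}^2\le(M_{11}-\alpha)(\beta-M_{11})\le t^2M_{11}^2$.

\subsection{Proof of Theorem \ref{thm:upper}}
Rescale so that $\beta=1$ and $\sigma_k(\Xs)=1$. Constants in $O(\cdot)$ depend only on $\mu,\tau,\kappa,\gamma$. Consider an iteration at which
\[
r=\max\{\|X_i-\Xs\|,\|X_{i-1}-\Xs\|\}
\]
is small. Take tangent parts at $Y=\Pi_k(U_i)$, and put $E=U_i-\Xs$. Every matrix to which we apply the RIP below has rank at most $3k+\ell$.

\emph{Linearization.} The rank-$k$ matrices $\Xs,X_i,X_{i-1}$ are within $7r$ of $Y$. By Lemma~\ref{lem:svd} their normal parts are $O(r^2)$, and hence so are $(U_i)_N$ and $E_N$. Also $\|Z\|^2=\ip{\Phi E}{\Phi Z}\le\|E\|\|Z\|$, so $\|Z\|=O(r)$. Another use of Lemma~\ref{lem:svd} gives
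\begin{equation}\label{eq:lin}
X_{i+1}=U_i-\mu Z_T+O(r^2),
\end{equation}
where the remainder has rank at most $4k$.

\emph{A lower bound on $w$.} Let $g=\|G_T\|$ and $g^\circ=\|(\Phi^*\Phi E_T)_T\|$. Then $g=g^\circ+O(r^2)$ and $\|\Phi E_T\|^2\le g^\circ\|E_T\|$. In particular,
\begin{equation}\label{eq:g}
g\ge\sqrt\alpha\,\|\Phi E\|-O(r^2).
\end{equation}
The matrix $Z_N$ has rank at most $k+\ell$, so \eqref{eq:wielandt} applies to $E_T$ and $Z_N$. It gives $\ip G{Z_N}\le(tg+\epsilon)\|Z_N\|$ for some $0\le\epsilon=O(r^2)$. With $w$ from Lemma~\ref{lem:key} and $z=\|Z\|$, we obtain
\[
z^2=\ip GZ\le gw+(tg+\epsilon)z,\qquad z\ge\omega(g-w).
\]
Suppose that $w<\gamma g/16$ and $\epsilon\le\gamma\omega g/4$. Since $t=(1-\gamma)\omega$, we get $z\ge\omega g/2$ and $z-tg-\epsilon\ge\gamma\omega g/2$. Then $gw\ge\gamma\omega^2g^2/4\ge\gamma g^2/8$, a contradiction. So in all cases $w\ge\gamma g/16-\epsilon/2$. Together with \eqref{eq:g}, this yields
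\begin{equation}\label{eq:w}
w^2\ge\frac{\gamma^2}{256\,\kappa}\|\Phi E\|^2-O(r^3).
\end{equation}

\emph{The energy.} Put $e_i=\Phi(X_i-\Xs)$, $\delta_i=e_i-e_{i-1}$, $u=\Phi E=e_i+\tau\delta_i$ and $v=\mu\Phi Z_T$. Then $\|v\|\le\mu w$. By \eqref{eq:lin}, $e_{i+1}=u-v+O(r^2)$ and $\delta_{i+1}=\tau\delta_i-v+O(r^2)$. Lemma~\ref{lem:key}, a direct expansion, and convexity give, respectively,
\begin{align*}
\|e_{i+1}\|^2&\le\|u\|^2-\tfrac\mu2w^2+\mu^2w^2+O(r^3),\\
\|u\|^2&=(1+\tau)\|e_i\|^2-\tau\|e_{i-1}\|^2+\tau(1+\tau)\|\delta_i\|^2,\\
\|\delta_{i+1}\|^2&\le\tau\|\delta_i\|^2+\tfrac{\mu^2}{1-\tau}w^2+O(r^3).
\end{align*}
For $K>0$, define $V_i=\|e_i\|^2-\tau\|e_{i-1}\|^2+K\|\delta_i\|^2$. Then
\[
V_{i+1}-V_i\le-\mu\Big[\tfrac12-\mu\big(1+\tfrac K{1-\tau}\big)\Big]w^2-\big[K(1-\tau)-\tau(1+\tau)\big]\|\delta_i\|^2+O(r^3).
\]
By the hypothesis on $\mu$, both square brackets are positive for $K$ slightly above $\tau(1+\tau)/(1-\tau)$. Fix such a $K$.

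We have $V_i=(1-\tau)\|e_i\|^2+2\tau\ip{e_i}{\delta_i}+(K-\tau)\|\delta_i\|^2$. This form is positive definite because $K>\tau/(1-\tau)$. So $V_i$ is equivalent both to $\|e_i\|^2+\|e_{i-1}\|^2$ and to $\|u\|^2+\|\delta_i\|^2$, with constants depending only on $\mu,\tau$. Using \eqref{eq:w}, we conclude that
\[
V_{i+1}\le(1-2c\gamma^2/\kappa)V_i+O(V_i^{3/2})
\]
for some $c=c(\mu,\tau)\in(0,\frac12)$. If $r_0$ is small enough, induction gives $V_{i+1}\le(1-c\gamma^2/\kappa)V_i$ for all $i$. The RIP converts this into the stated bound. \qed

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

Limits are in probability, and ``w.h.p.'' means with probability tending to one. We use two facts about standard Gaussian matrices \cite{BS}.
\begin{itemize}
\item If $m/d\to\rho>1$, the extreme singular values of an $m\times d$ matrix are $(\sqrt m\pm\sqrt d)(1+o(1))$.
\item If $W$ is $p\times p$, then $\sigma_j(W)/\sqrt p\to2$ for each fixed $j$. For $z>2$, the normalized trace of $(z^2I-WW^\top/p)^{-1}$ tends to $\psi(z)=\frac12\big(1-\sqrt{1-4/z^2}\big)<\frac12$.
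\end{itemize}

\subsection*{Step 0: parametrization}
By rotation invariance, assume that $\Xs$ occupies the upper left $k\times k$ block. Put $p=n-k$, and denote blocks by superscripts. The normal space is the $22$ block. Let $\Phi_T,\Phi_N$ be the restrictions of $\Phi$ to the tangent and normal spaces, and put
\[
S=(\Phi_T^*\Phi_T)^{-1/2},\qquad \mathcal W=\Phi_N^*\Phi_TS:\ T\to\R^{p\times p}.
\]
Since $\Phi_TS$ is an isometry, $\mathcal W$ is standard Gaussian and independent of $S$. For $g\in T$, the error $S^2g$ has gradient
\[
\Gamma(g):=\Phi^*\Phi S^2g=\begin{pmatrix}g^{11}&g^{12}\\g^{21}&\mathcal W(Sg)\end{pmatrix}.
\]
Let $s=\|S\|_\op$. Then $s\sqrt p\to\nu:=1/(\sqrt{2k}\,(\sqrt\rho-1))$. The assumption $\rho<3+2\sqrt2$ is equivalent to
\begin{equation}\label{eq:sub}
1/\sqrt{2k}<\sqrt2\,\nu .
\end{equation}
A union bound for $u^\top\mathcal W(g)v$ over nets of the three unit spheres gives $\sup_{\|g\|=1}\|\mathcal W(g)\|_\op=O(\sqrt p)$ w.h.p. Hence, w.h.p., $\|\Gamma(g)\|_\op\le L\|g\|$ for all $g$, with $L$ independent of $n$.

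\subsection*{Step 1: a point with a spectral gap}
Let $g_1$ be a unit eigenvector of $S$ for the eigenvalue $s$, with a random sign. Put $W_1=\mathcal W(g_1)$. Let $\sU_0,\sV_0$ hold its $\ell$ leading pairs of singular vectors, and put $N_0=\sU_0\sV_0^\top/\sqrt\ell$. Let $y$ be the component of $\mathcal W^*(N_0)$ orthogonal to $g_1$.

Given $(S,g_1,W_1)$, the restriction of $\mathcal W$ to $g_1^\perp$ is standard Gaussian. So $y$ is conditionally standard Gaussian in $g_1^\perp$, and $W_1$ is independent of $(S,g_1,y)$. With an auxiliary standard normal variable $\chi$, we can write
\[
\mathcal W(y/\|y\|)=(\|y\|-\chi)N_0+W_2,
\]
where $W_2$ is standard Gaussian and independent of $(S,g_1,W_1,y)$. For a small constant $\theta>0$, define
\[
g_0=sS^{-1}\big(\sqrt{1-\theta^2}\,g_1+\theta y/\|y\|\big),\qquad W=\sqrt{1-\theta^2}\,W_1+\theta W_2 .
\]
Then $W$ is standard Gaussian and independent of $(S,g_0)$, and
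\begin{equation}\label{eq:plant}
\mathcal W(Sg_0)=sW+s\theta(\|y\|-\chi)N_0 .
\end{equation}
Since $\|y\|/\sqrt p\to\sqrt{2k}$, we have
\begin{equation}\label{eq:top}
\sU_0^\top\mathcal W(Sg_0)\sV_0\to\nu\big(2\sqrt{1-\theta^2}+\theta\sqrt{2k/\ell}\big)I_\ell .
\end{equation}
The scalar on the right exceeds $2\nu$ when $\theta$ is small.

Also $1\le\|g_0\|\le1+\theta\frac{\sqrt\rho+1}{\sqrt\rho-1}+o(1)$. The construction commutes with rotations of $T$, so $g_0/\|g_0\|$ is uniform on the unit sphere of $T$. Therefore $g_0^{11}\to0$, and the two off-diagonal blocks have operator norm $\|g_0\|/\sqrt{2k}+o(1)$. By \eqref{eq:sub}, for small $\theta$ these norms are at most $\sqrt2\,s\sqrt p$ w.h.p. Fix $\theta$ meeting both requirements.

Put $A=g_0^{21}/(s\sqrt p)$, $B=(g_0^{12})^\top/(s\sqrt p)$ and $\overline W=W/\sqrt p$. We claim that
\[
M=\begin{pmatrix}0&B^\top\\A&\overline W\end{pmatrix}
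\]
has operator norm at most $2+o(1)$. Fix $z>2$. W.h.p., the matrix $J=\left(\begin{smallmatrix}zI&\overline W\\\overline W^\top&zI\end{smallmatrix}\right)$ is positive definite with bounded inverse. By a Schur complement, $\|M\|_\op<z$ if and only if
\[
zI_{2k}-\operatorname{diag}(A,B)^\top J^{-1}\operatorname{diag}(A,B)\succ0 .
\]
The left and right singular bases of $W$ may be taken to be independent Haar matrices, independent of its singular values and of $A,B$. The displayed matrix is therefore
\[
zI_{2k}-z\psi(z)\operatorname{diag}(A^\top A,B^\top B)+o(1).
\]
It is positive definite w.h.p., because $\|A\|_\op^2,\|B\|_\op^2\le2$ and $\psi(z)<\frac12$. This proves the claim.

The last term of \eqref{eq:plant} has rank at most $\ell$, so the claim gives $\sigma_{\ell+1}(\Gamma(g_0))\le2\nu+o(1)$. Combine this with \eqref{eq:top} and the bound on $\Gamma$ from Step 0. There are constants $\gamma_0>0$ and $0<r<1$ such that, w.h.p.,
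\begin{equation}\label{eq:gap}
\sigma_\ell\big(\Gamma(g)^{22}\big)\ge\sigma_{\ell+1}\big(\Gamma(g)\big)+\gamma_0\qquad\text{whenever }\|g-g_0\|\le r .
\end{equation}
In particular, $\Gamma(g)^{22}$ has a gap after its $\ell$-th singular value. Let $P_1(g),Q_1(g)$ project on its $\ell$ leading left and right singular vectors. By Wedin's perturbation theorem \cite{We}, they are Lipschitz on this ball, with a constant depending only on $L$, $\gamma_0$ and $\ell$. Decrease $r$ so that they stay within $\frac12$ of their values at $g_0$ in operator norm.

\subsection*{Step 2: a family of corrections}
Let $\sU_1,\sV_1$ hold the $\ell$ leading pairs of singular vectors of $\Gamma(g_0)^{22}$. For $x=(x_0,x_1,x_2)\in\R^{k\times k}\times\R^{k\times\ell}\times\R^{\ell\times k}$ with $\|x\|\le r$, put
\[
g(x)=g_0+\begin{pmatrix}x_0&x_1\sV_1^\top\\\sU_1x_2&0\end{pmatrix}.
\]
We claim that
\begin{equation}\label{eq:small}
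\sup_{\|x\|\le r}\Big(\|g_0^{12}Q_1(g(x))\|+\|P_1(g(x))g_0^{21}\|\Big)\to0 .
\end{equation}
The ball has fixed dimension, and the functions are uniformly Lipschitz w.h.p. It therefore suffices to treat a fixed $x$.

Represent $\mathcal W(\cdot)$ as $O_1\widetilde{\mathcal W}(\cdot)O_2^\top$, with $\widetilde{\mathcal W}$ standard Gaussian and $O_1,O_2$ independent Haar matrices. Mark objects built from $\widetilde{\mathcal W}$ with a tilde. The vector $y$, and hence $g_0$, does not depend on $O_1,O_2$. We may take $\sU_1=O_1\widetilde\sU_1$ and $\sV_1=O_2\widetilde\sV_1$. So $\sV_1$ is a uniform frame independent of $g_0$, and $g_0^{12}\sV_1\to0$.

Now condition on $S,g_1,\widetilde{\mathcal W},\sU_1,\sV_1$. This fixes $g(x)$ and $\widetilde Q_1(g(x))$. The matrix $O_2$ remains a Haar isometry between the orthogonal complements of the two frames $\widetilde\sV_1$ and $\sV_1$. For a unit vector $v$ in the range of $\widetilde Q_1(g(x))$,
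\[
g_0^{12}O_2v=g_0^{12}\sV_1\widetilde\sV_1^\top v+g_0^{12}O_2(I-\widetilde\sV_1\widetilde\sV_1^\top)v .
\]
The first term tends to zero. The second has conditional mean square at most $\|g_0\|^2/(p-\ell)$. Summing over an orthonormal basis of that range gives $g_0^{12}Q_1(g(x))\to0$. The other half of \eqref{eq:small} is symmetric.

\subsection*{Step 3: exact stall points}
Let $\Gamma$ be a matrix whose $22$ block has a gap after its $\ell$-th singular value, with leading projectors $P_1,Q_1$. Define
\[
F(\Gamma)=\big(\Gamma^{11},\ \Gamma^{12}Q_1\sV_1,\ \sU_1^\top P_1\Gamma^{21}\big).
\]
For $\Gamma=\Gamma(g(x))$ we have $\sV_1^\top Q_1\sV_1\succeq\frac12I$ and $\sU_1^\top P_1\sU_1\succeq\frac12I$. By \eqref{eq:small} and $g_0^{11}\to0$, w.h.p.,
\begin{equation}\label{eq:out}
\ip{F(\Gamma(g(x)))}{x}\ge r^2/4\qquad\text{for all }\|x\|=r .
\end{equation}

Fix $n$ and a realization with all these properties. For small $\epsilon>0$, let $X_\epsilon(x)=\Pi_k(\Xs+\epsilon S^2g(x))$. For rank-$k$ matrices $X$ near $\Xs$, choose orthogonal matrices $O(X),O'(X)$ whose first $k$ columns span the column and row spaces of $X$. We choose them continuous in $X$ and equal to $I$ at $\Xs$. By Lemma~\ref{lem:svd},
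\[
\Gamma_\epsilon(x):=\epsilon^{-1}\,O(X_\epsilon(x))^\top\,\nabla f(X_\epsilon(x))\,O'(X_\epsilon(x))\longrightarrow\Gamma(g(x))
\]
as $\epsilon\to0$, uniformly in $\|x\|\le r$.

For small $\epsilon$, the bounds \eqref{eq:gap} and \eqref{eq:out} therefore hold for $\Gamma_\epsilon(x)$ with halved constants, and $Q_1\sV_1$ and $P_1\sU_1$ still have rank $\ell$. By Brouwer's theorem, a continuous vector field that points outward on the boundary of a ball has a zero. So $F(\Gamma_\epsilon(x))=0$ for some $x$.

At this $x$ we have $\Gamma_\epsilon^{11}=0$, $\Gamma_\epsilon^{12}Q_1=0$ and $P_1\Gamma_\epsilon^{21}=0$. The $\ell$ leading singular triples of the $22$ block are thus singular triples of $\Gamma_\epsilon$. By the gap, they are its strictly leading ones. Since $g(x)\ne0$ on the ball, $X_\epsilon(x)\ne\Xs$ for small $\epsilon$. So $X_\epsilon(x)$ is a stall point at distance $O(\epsilon)$ from $\Xs$. \qed

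\section{Proof of Proposition \ref{prop:open}}\label{app:open}

Use the instance of Appendix~\ref{app:lower} with $k=\ell=1$, and put $a=1/(\sqrt2\,t')<1$. The hypothesis reads $\mu\alpha<2-1/t^2$. We can therefore take $\lambda$ close to $\alpha$, and $t'$ close to $t$, so that $\mu\lambda<2(1-a^2)$.

For rank-one $X$ near $\widehat X$, let $pq^\top$ be its atom. Let $(\sigma,u,v)$ be the leading singular triple of $G'$. It is simple, so these objects can be chosen smoothly in $X$ and in the data $(\Phi,\Xs)$. Put
\[
\xi(X)=(\xi_0,\xi_1,\xi_2)=\big(p^\top Gq/\sigma,\ p^\top u,\ q^\top v\big).
\]
Near $\widehat X$, the zeros of $\xi$ are stall points. Projecting $G$ on the span of $pq^\top$ and $uv^\top$ gives
\[
Z_T=\sigma\xi_0\,pq^\top+\frac{\sigma}{1-\xi_1^2\xi_2^2}\big(\xi_1\,pv^\top+\xi_2\,uq^\top-2\xi_1\xi_2\,pq^\top\big).
\]
The next iterate is $X^+=\Pi_1(X-\mu Z_N-\mu Z_T)$, while $\Pi_1(X-\mu Z_N)=X$. The integral form of the mean value theorem therefore gives
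\[
X^+-X=\mathcal L\,\xi(X),\qquad \xi(X^+)=\mathcal M\,\xi(X),
\]
with linear maps $\mathcal L,\mathcal M$ that depend continuously on $X$ and on the data.

We compute $\mathcal M$ at $\widehat X$. There $\sigma$ is of order $\epsilon$. In the standard basis, $p=q=\mathbf e_1$, $u=-\mathbf e_3$, $v=\mathbf e_3$, and
\[
G'/\sigma=uv^\top-a(\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top)+O(\epsilon).
\]
The derivative of $\Pi_1$ at $\widehat X-\mu Z_N$ is the tangent projection up to $O(\epsilon)$. Also $\Phi^*\Phi=\lambda I+O(\epsilon)$ on the span of $pq^\top$, $pv^\top$ and $uq^\top$. So, to first order in $\xi$ and up to errors $O(\epsilon\|\xi\|)$, one step has these effects:
\begin{itemize}
\item it leaves $p$ and $q$ unchanged;
\item it changes $\xi_0$ by $-\mu\lambda\xi_0$;
\item it adds $-\mu\lambda(\xi_1pv^\top+\xi_2uq^\top)$ to $G'/\sigma$.
\end{itemize}
By first-order perturbation of the leading eigenvectors of $G'G'^\top$ and $G'^\top G'$, the last change adds $-\mu\lambda\xi_j/(1-a^2)$ to $\xi_j$ for $j=1,2$, up to the same error. Hence
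\[
\mathcal M=I-\mu\lambda\operatorname{diag}\Big(1,\frac1{1-a^2},\frac1{1-a^2}\Big)+O(\epsilon).
\]

Fix $\epsilon$ so small that $\|\mathcal M\|_\op<1$. On a neighborhood of $\widehat X$ and of the data, $\|\mathcal M\|_\op$ is then bounded away from one and $\mathcal L$ is bounded. A run that comes close enough to $\widehat X$, on data close enough to ours, has geometrically decaying $\xi$ and a total remaining movement of $O(\|\xi\|)$. It therefore stays in the neighborhood and converges to a stall point.

The unperturbed run from zero converges to $\widehat X$ by Theorem~\ref{thm:lower}. Each of its iterates is continuous in the data, since all leading singular values along the run are simple. So the run from zero on all sufficiently close data comes close enough to $\widehat X$. The eigenvalues of $\Phi^*\Phi$ lie strictly inside $(\alpha,\beta)$, so the RIP bounds persist as well. \qed

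\end{document}
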